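\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Markov Equilibrium Payoffs in Reputation Games with Full-Support Monitoring and Public Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which equilibrium payoffs of a discrete-time reputation game survive when play depends on the past only through the public posterior. Dalk{\i}ran and Y\"uksel state that, under a condition on ties, all of them do. We show that this is false as stated, and we prove a theorem that replaces it. Actions, signals and types are finite, several types may be strategic, monitoring has full support, and public randomization is available. For every discount factor, Perfect Bayesian Equilibria in which the short-lived players have uniformly strict best responses give the long-lived player exactly the same payoffs as stationary Markov Perfect Equilibria with that property. Without strictness, the Perfect Bayesian Equilibrium payoffs are exactly those attained, for every $\epsilon>0$, by a stationary Markov profile in which the long-lived player is optimal and the short-lived players are $\epsilon$-optimal. Examples show that full support, public randomization and the tolerance $\epsilon$ are each needed. In particular, an open set of simultaneous-move reputation games has no Markov equilibrium.
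\end{abstract}

\section{Introduction}

A firm's reputation is usually modeled as the belief that its customers hold about its type. It is then natural to take this belief as a state variable and to study equilibria in which behavior depends on nothing else. The cost of this restriction is unclear. Two histories can lead to the same belief although an equilibrium rewards one and punishes the other, and the firm's incentives may rest on that difference.

In this paper we show that, with noisy monitoring and public randomization, the restriction costs the long-lived player nothing, except through the indifferences of his opponents. An equilibrium can be rearranged so that it needs memory beyond the belief only after stages at which the long-lived player is indifferent. At those stages he can change his mixed action slightly at no cost, and the change records the required memory in the belief.

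\subsection{Related Literature}

The incomplete information model of reputation is due to Kreps and Wilson \cite{KW} and Milgrom and Roberts \cite{MR}. Fudenberg and Levine \cite{FL92} and Gossner \cite{Gossner} bound the equilibrium payoffs of a patient player under imperfect monitoring. These bounds do not distinguish Markov equilibria from others. In continuous time, Faingold and Sannikov \cite{FS} give conditions under which the equilibrium is unique and Markov.

The closest work is that of Dalk{\i}ran and Y\"uksel \cite{DY}. Their Theorems III.1 and III.2 state, for finite and infinite horizons, that the Perfect Bayesian and the Markov Perfect Equilibrium payoffs of the strategic type coincide. Their Assumption III.1 asks that the short-lived players either (i) are never indifferent or (ii) break ties in favor of the long-lived player. Their argument replaces the long-lived player's strategy by a Markov one while holding his opponents' strategies fixed. It does not ensure that the resulting pair is an equilibrium, and we give counterexamples to both theorems.

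For general dynamic games, Nayyar, Gupta, Langbort and Ba\c{s}ar \cite{NGLB} construct belief-based equilibria when beliefs do not depend on strategies, a condition that reputation games violate. Tang, Subramanian and Teneketzis \cite{TST} identify strategy-independent compressions of the history that preserve all equilibrium payoffs. They show that belief-based equilibria may fail to exist (see also \cite{Teams}), and they ask whether strategy-dependent compressions can preserve equilibria. Our result is a qualified positive answer, for payoffs, in reputation games.

Several ingredients of our proof are known. We use occupation measures as in constrained Markov decision processes \cite{Altman}, realization plans \cite{vS}, and self-generation \cite{APS}. Our exchange of continuation play is related to the variational argument of Rogerson \cite{Rogerson}. That a posterior can record past play has been noticed in examples \cite[Ch.~18]{MSbook}, and Barlo, Carmona and Sabourian \cite{BCS} record histories in small changes of actions. The difficulty here is that the long-lived player may use only optimal actions. Wherever his optimal action is unique, the posterior cannot be adjusted, and it forgets the order of the signals. Lemma \ref{lem:label} resolves this difficulty and is the main new step.

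{\bf Contributions of the paper.} Our positive results assume full-support monitoring and public randomization. Beyond the model of \cite{DY}, we allow several strategic types, type-dependent payoffs for the short-lived players, and public signals that depend on both actions. (i) At every discount factor, each payoff of an equilibrium in which the short-lived players are uniformly strict is the payoff of an exact stationary Markov equilibrium. (ii) With no condition on ties, we characterize the whole equilibrium payoff set by stationary Markov profiles, allowing an arbitrarily small tolerance to the short-lived players alone. (iii) For finite horizons, we obtain the exact equivalence among equilibria satisfying Assumption III.1(i) of \cite{DY}. (iv) In a consultant game with an inept type, sufficiently accurate signals and a generic prior, exact stationary Markov equilibria attain all equilibrium payoffs outside an interval of length $O(1-\delta)$. (v) We show that full support, public randomization and the tolerance cannot be dropped.

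Section II describes the model and two examples. Section III contains the equivalence theorems. Section IV treats the patient consultant, and Section V examines the assumptions. The longer proofs are in the Appendix.

\section{The Model}

Player 1 is long-lived and meets a new short-lived Player 2 at each date $t=0,1,\dots$.

{\bf The stage game.} Player 1 chooses $a\in\mathbb{A}^1$. Player 2 sees an interim signal $r$ drawn from $\rho(\cdot|a)$ and chooses $b\in\mathbb{A}^2$, where $|\mathbb{A}^2|\ge2$. A public signal $s\in\mathbb{S}$ and a private signal for Player 1 are then drawn from a law that depends on $(a,r,b)$. All action and signal sets are finite. The timing of \cite{DY} is the case $s=r$, and simultaneous moves are the case of a constant $r$.

{\bf The information structure.} Player 1 privately knows his permanent type $\omega$. It is drawn from a full-support prior $\mu_0$ on a finite set $\Omega$ with $|\Omega|\ge2$. The types in a nonempty set $\Omega^n$ are strategic, and each remaining type is committed to a fixed mixed action. Stage payoffs are $u^i(\omega,a,b)$. A strategic type maximizes the expectation of $(1-\delta)\sum_t\delta^tu^1(\omega,a_t,b_t)$, where $\delta\in(0,1)$ is common to all types. Everyone observes the past public signals, and Player 1 also recalls his own actions and private signals.

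A \emph{response} $\beta$ assigns a mixed action $\beta(r)$ to each interim signal. We write $p(s|a,\beta)$ for the law of the public signal and $g_\omega(a,\beta)$ for the expected stage payoff of type $\omega$. Both are extended linearly to mixed actions.

\begin{assumption}\label{ass:fs}
For all $a,r,s,\beta$, we have $\rho(r|a)>0$ and $p(s|a,\beta)>0$.
\end{assumption}

{\bf Public randomization.} Each stage opens with a public lottery that has countably many outcomes. Its law is a function of the public history and is specified as part of the strategy profile. Outcomes of probability zero are discarded. In \cite{DY} there are no lotteries.

Let $\mu_t$ be the posterior on $\Omega$ given the public history before date $t$. A profile is \emph{Markov} if the law of the lottery depends only on $(t,\mu_t)$, and the mixed action of each type and the response depend only on $(t,\mu_t)$ and the current lottery outcome. It is \emph{stationary Markov} if there is no dependence on $t$. Deviations are never restricted to be Markov.

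{\bf Equilibrium.} A \emph{stage profile} is a pair $\gamma=(\alpha,\beta)$, where $\alpha=(\alpha_\omega)_{\omega\in\Omega}$ lists the mixed actions of the types. Its \emph{margin} at a belief $\mu$ is
\begin{equation}\label{eq:margin}
m(\mu,\gamma)=\min_{r,\ b\in\supp\beta(r),\ b'\ne b}\mathbb{E}\big[u^2(\omega,a,b)-u^2(\omega,a,b')\,\big|\,r\big],
\end{equation}
where $(\omega,a,r)$ has law $\mu(\omega)\alpha_\omega(a)\rho(r|a)$. A \emph{node} is a public history together with an outcome of the lottery that follows it. The margin $m(\sigma)$ of a profile $\sigma$ is the infimum of \eqref{eq:margin} over its nodes, with $\mu$ the posterior and $\alpha_\omega$ the law of the action given the type and the node.

A profile is \emph{incentive compatible} if the strategy of every strategic type is optimal. It is a \emph{Perfect Bayesian Equilibrium}, or simply an equilibrium, if in addition $m(\sigma)\ge0$.\footnote{Under Assumption \ref{ass:fs}, no public history is off the path. Player 1's play after his own deviations can be completed optimally without affecting anyone's beliefs.} The condition $m(\sigma)>0$ says that the best responses of Player 2s are uniformly strict. The condition $m(\sigma)\ge-\epsilon$ says that every action they use is $\epsilon$-optimal, at every node and after every interim signal.

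The \emph{payoff} of a profile is the vector of payoffs of the strategic types. Let $\mathcal{E}$ be the set of equilibrium payoffs. For $\eta\in\mathbb{R}$, let $\mathcal{E}(\eta)$ be the set of payoffs of incentive compatible profiles with $m(\sigma)>\eta$. Define $\mathcal{M}$ and $\mathcal{M}(\eta)$ in the same way from stationary Markov profiles.

\subsection{Motivating Example I: A Supervisor Who Requires Certainty}\label{sec:ex1}

In the consultant game of \cite{DY}, Player 1 has one strategic type and exerts high or low effort, $H$ or $L$. A supervisor sees a public signal in $\{+,-\}$, with $\rho(+|H)=\rho(-|L)=q$, and grants a bonus ($B$) or not ($N$). The bonus is worth $2$ to the consultant, and high effort costs him $1$. The supervisor's gain from choosing $B$ rather than $N$ is $2$ under $H$ and $-2$ under $L$.

For this example, lower her gain under $H$ to $0$, so that she grants the bonus only when she is certain of high effort. Let the commitment type play $H$, and let $q=0.7$ and $\delta\ge10/11$.

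Suppose that play starts with $(H,B)$ and that, after each signal $-$, it moves permanently to $(L,N)$ at the next date with probability $\pi$. The strategic type earns
\[
v=\frac{1-\delta}{1-\delta+0.3\,\delta\pi}.
\]
High effort is optimal when $0.4\,\delta\pi v\ge1-\delta$, that is, when $\delta\pi\ge10(1-\delta)$. Thus $\pi=1$ gives an equilibrium with a positive payoff and no lotteries, and the smallest admissible $\pi$ gives $v=1/4$. Ties are broken in Player 1's favor.

Every Markov equilibrium, however, has payoff $0$. If the strategic type played $H$ with probability one at some node, both signals would leave the posterior unchanged and would lead to the same continuation play. Switching to $L$ would save $1$ and lose at most $2(0.4)$ in expected bonus. Hence $L$ has positive probability at every node, and no bonus is ever granted. This contradicts \cite[Theorem III.2]{DY}.

\subsection{Motivating Example II: A Consultant Who May Be Inept}\label{sec:ex2}

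Restore the supervisor's original payoffs, and let the commitment type always play $L$. A strategic consultant who works hard eventually convinces the supervisors of his type, and further signals then barely move their belief. In a closely related model with permanent types, Mailath and Samuelson \cite{MS01} show that pure Markov equilibria cannot sustain high effort. What can be sustained with mixed actions and lotteries? Section IV answers this question for a patient consultant.

\section{Markov Strategies and Equilibrium Payoffs}

Throughout this section, Assumption \ref{ass:fs} holds and public randomization is available. We fix an incentive compatible profile $\sigma$ and modify it in three steps. We remove its dependence on private histories, we rearrange its lotteries, and we perturb Player 1's mixed actions.

\subsection{Plans and Occupation Measures}

The first step is standard; compare \cite{FL94}.

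\begin{lemma}\label{lem:public}
Player 1's strategy in $\sigma$ can be replaced by one that depends only on his type and the node, and that is optimal for each strategic type at every node. The joint law of the type, the node and the current actions is unchanged at every date.
\end{lemma}
\noindent{\bf Proof.} See the Appendix.
\medskip

We take $\sigma$ to have this form. Let $\Xi$ be its countable set of nodes. Each $\xi\in\Xi$ comes with a posterior $\mu^\xi$ and a stage profile $\gamma^\xi=(\alpha^\xi,\beta^\xi)$. Put $p^\xi_\omega(s)=p(s|\alpha^\xi_\omega,\beta^\xi)$. We now use the elements of $\Xi$ as lottery outcomes. The outcome $\xi$ means ``play $\gamma^\xi$,'' and it may be drawn at any date at which the belief is $\mu^\xi$.

Formally, fix a full-support belief $\mu$. For a sequence $h=\xi_0s_0\cdots\xi_{t-1}s_{t-1}$, let $|h|=t$ and
\[
L_\omega(h)=\prod_{k<t}p^{\xi_k}_\omega(s_k),\qquad L(h)=\sum_\omega\mu(\omega)L_\omega(h),\qquad \mu^h(\omega)=\frac{\mu(\omega)L_\omega(h)}{L(h)}.
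\]
We call $h$ a \emph{path from} $\mu$ if each $\mu^{\xi_k}$ equals the belief after the first $k$ stages of $h$. A \emph{plan from} $\mu$ is a family of numbers $y(h\xi)\ge0$, indexed by paths $h$ and outcomes $\xi$ with $\mu^\xi=\mu^h$, such that
\begin{equation}\label{eq:flow}
\sum_\xi y(h\xi)=y(h),\qquad\text{where } y(\emptyset)=1 \text{ and } y(h\xi s)=y(h\xi).
\end{equation}
We say that $h$ or $h\xi$ is \emph{reached} if $y$ is positive there. At a reached path $h$, the lottery selects $\xi$ with probability $y(h\xi)/y(h)$, and the continuation $y^h=y(h\,\cdot)/y(h)$ is a plan from $\mu^h$. The profile $\sigma$ is itself a plan from $\mu_0$.

The \emph{occupation measure} of $y$ is the probability $\nu_y(\xi)=(1-\delta)\sum_h\delta^{|h|}L(h)y(h\xi)$ on $\Xi$. It determines the payoff of each strategic type:
\begin{equation}\label{eq:value}
v_\omega(y)=\sum_\xi\nu_y(\xi)\,\frac{\mu^\xi(\omega)}{\mu(\omega)}\,g_\omega(\alpha^\xi_\omega,\beta^\xi).
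\end{equation}
At a reached node $h\xi$, let $I_\omega(h\xi)$ be the set of actions that maximize
\begin{equation}\label{eq:Q}
Q_\omega(a)=(1-\delta)g_\omega(a,\beta^\xi)+\delta\sum_sp(s|a,\beta^\xi)\,v_\omega(y^{h\xi s}).
\end{equation}
By the one-shot deviation principle, $y$ is incentive compatible exactly when $\supp\alpha^\xi_\omega\subset I_\omega(h\xi)$ for all reached $h\xi$ and all $\omega\in\Omega^n$.

We select a plan whose lotteries are as diffuse as possible. With $0/0=0$, define
\[
\Phi(y)=\sum_{h,\xi}\delta^{|h|}L(h)\,\frac{y(h\xi)^2}{y(h)}.
\]

\begin{lemma}\label{lem:min}
The incentive compatible plans from a given belief form a convex set, on which $\Phi$ is finite and strictly convex. Among the incentive compatible plans from $\mu_0$ that have the same occupation measure as $\sigma$, there is one that minimizes $\Phi$.
\end{lemma}
\noindent{\bf Proof.} See the Appendix.

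\subsection{Construction of the Markov State}

From now on, $y$ is this minimizer. The \emph{signature} of a signal $s$ at a reached node $h\xi$ is the array $\lambda$ of likelihood ratios
\[
\lambda_\omega(a)=\frac{p(s|a,\beta^\xi)}{p^\xi_\omega(s)},\qquad \omega\in\Omega^n,\ a\in I_\omega(h\xi).
\]
The signal is \emph{silent} if all these ratios equal $1$. For instance, every signal is silent when each strategic type has a unique optimal action.

We attach a \emph{label} $j(h)$ to each reached path. The empty path has the empty label. If $s$ is silent at $h\xi$, then $j(h\xi s)=j(h)$. Otherwise, $j(h\xi s)$ is the word $j(h)$ followed by the letter $(\xi,\lambda)$, where $\lambda$ is the signature of $s$. A label therefore omits every stage that ended in a silent signal. The next lemma shows that, given the belief, nothing omitted is needed.

\begin{lemma}\label{lem:label}
If two reached paths satisfy $j(h)=j(h')$ and $\mu^h=\mu^{h'}$, then $y^h=y^{h'}$.
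\end{lemma}
\noindent{\bf Proof.} See the Appendix.
\medskip

In particular, $I_\omega(h\xi)$ depends only on $(j(h),\xi)$, and we write it as $I_\omega(j,\xi)$. Fix $\tau\in(0,1/2)$ and put $\tau_j=2^{-|j|}\tau$, where $|j|$ is the length of the label. Given mixed actions $U^{j,\xi}_\omega\in\Delta(I_\omega(j,\xi))$, define a profile $\tilde\sigma$ as follows. Its lotteries and responses, as functions of the path, are those of $y$. At a node $h\xi$ with $j(h)=j$, the strategic type $\omega$ plays
\begin{equation}\label{eq:perturb}
(1-\tau_j)\,\alpha^\xi_\omega+\tau_j\,U^{j,\xi}_\omega.
\end{equation}
Let $\tilde\mu^h$ be the posterior at $h$ under $\tilde\sigma$.

\begin{lemma}\label{lem:code}
The mixed actions $U^{j,\xi}_\omega$ can be chosen so that, for all reached paths,
\[
\tilde\mu^h=\tilde\mu^{h'}\quad\Longleftrightarrow\quad j(h)=j(h')\ \text{ and }\ \mu^h=\mu^{h'}.
\]
Moreover, $\sup_h\|\tilde\mu^h-\mu^h\|\to0$ as $\tau\to0$, uniformly in this choice.
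\end{lemma}
\noindent{\bf Proof.} See the Appendix.

\subsection{Equivalence of Payoffs: Infinite Horizon}

We can now state the main result. The \emph{discounted outcome} of a profile is the distribution $(1-\delta)\sum_t\delta^tP((\omega,a_t,b_t)\in\cdot)$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:fs} holds and that public randomization is available. Let $\delta\in(0,1)$. For every incentive compatible profile $\sigma$ and every $\epsilon>0$, there is a stationary Markov profile $\tilde\sigma$ such that
\begin{itemize}
\item[(a)] every strategic type is optimal after every history and has exactly the same payoff as under $\sigma$;
\item[(b)] $m(\tilde\sigma)\ge m(\sigma)-\epsilon$;
\item[(c)] the discounted outcomes of $\sigma$ and $\tilde\sigma$ are within $\epsilon$ in total variation.
\end{itemize}
Consequently,
\begin{equation}\label{eq:main}
\mathcal{E}(\eta)=\mathcal{M}(\eta)\ \text{ for every }\eta\in\mathbb{R},\qquad\text{and}\qquad \mathcal{E}=\bigcap_{\epsilon>0}\mathcal{M}(-\epsilon).
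\end{equation}
In particular, the payoff of any equilibrium in which the best responses of Player 2s are uniformly strict is the payoff of a stationary Markov Perfect Equilibrium.
\end{theorem}

\noindent{\bf Proof.} Take $\tilde\sigma$ from Lemma \ref{lem:code}. Its posterior at $h$ determines $(j(h),\mu^h)$. By Lemma \ref{lem:label}, this pair determines the law of the lottery. Together with the outcome $\xi$, it also determines the response $\beta^\xi$ and the actions \eqref{eq:perturb}. Hence $\tilde\sigma$ is stationary Markov.

As functions of the public history, the lotteries and responses are those of $y$. Each strategic type therefore faces the same decision problem as under $y$, and \eqref{eq:perturb} uses only maximizers of \eqref{eq:Q}. So he is optimal after every history and earns $v_\omega(y)$. By \eqref{eq:value}, this is his payoff under $\sigma$, which proves (a).

The expectations in \eqref{eq:margin} form a finite family of functions of $(\mu,\alpha)$. They are uniformly continuous because $\rho$ is positive. The responses are unchanged, while beliefs and mixed actions move by amounts that tend to zero uniformly with $\tau$. Since $m(\mu^\xi,\gamma^\xi)\ge m(\sigma)$ for all $\xi$, (b) holds for small $\tau$.

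The plans $y$ and $\sigma$ have the same occupation measure, and hence the same discounted outcome. Play under $y$ and $\tilde\sigma$ can be coupled so that it differs by date $t$ with probability at most $(t+1)\tau$. The distance in (c) is thus at most $\tau/(1-\delta)$.

Choosing $\epsilon<m(\sigma)-\eta$ gives the first identity in \eqref{eq:main}. The second follows from the first and from $\mathcal{E}=\bigcap_{\epsilon>0}\mathcal{E}(-\epsilon)$, which is a routine closedness property verified in the Appendix. \qed

\begin{remark}
No strictness is required of Player 1, and his incentive constraints may bind at any set of nodes. The Markov strategies are specified on the countable set of posteriors that arise from $\mu_0$, and no deviation leads outside this set. They need not be continuous in the belief, and the theorem does not provide a dynamic program for computing them.
\end{remark}

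\subsection{Equivalence of Payoffs: Finite Horizon}

With a finite horizon, strictness need not be uniform. This gives a corrected form of \cite[Theorem III.1]{DY} under Assumption III.1(i) of that paper.

\begin{theorem}\label{thm:finite}
Consider the game with $T$ stages, under Assumption \ref{ass:fs} and with public randomization. Statements (a)--(c) of Theorem \ref{thm:main} hold with a Markov profile $\tilde\sigma$. Moreover, the equilibria in which Player 2s always have a unique best response have the same set of payoffs as the Markov equilibria with this property.
\end{theorem}

\noindent{\bf Proof.} Truncate all sums at $T-1$, and allow each $\xi\in\Xi$ to be drawn only at its original date. The preceding proofs then apply, with Lemma \ref{lem:label} restricted to paths of equal length. The date and the posterior together determine the play of $\tilde\sigma$.

For the last statement, recall that a countable average of vectors in $\mathbb{R}^{\Omega^n}$ is a convex combination of finitely many of them. Working forward from date $0$, replace each lottery of the given equilibrium by a finite lottery on its support with the same vector of expected continuation payoffs. Posteriors, incentives and payoffs are unaffected. Finitely many nodes remain, so the margin is positive, and (a) and (b) apply. \qed

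\section{Markov Equilibrium Payoffs of a Patient Consultant}

Theorem \ref{thm:main} allows us to obtain exact Markov equilibria from ordinary history-dependent ones. We illustrate this with the game of Section \ref{sec:ex2}. Let $z_0$ be the prior odds of the inept type, and put
\[
\kappa=\frac{q}{1-q},\qquad \bar v=\frac{3q-2}{2q-1}.
\]

\begin{theorem}\label{thm:patient}
In the game of Section \ref{sec:ex2} with public randomization, suppose that $2/3<q<1$ and that $z_0$ is not an integer power of $\kappa$. There is a constant $K$, depending only on $q$, such that for all $\delta$ close enough to $1$,
\[
\big[0,\ \bar v-(1-\delta)K\sqrt{z_0}\,\big]\subset\mathcal{M}\subset\mathcal{E}\subset[0,\bar v].
\]
\end{theorem}
\noindent{\bf Proof.} See the Appendix.
\medskip

The upper bound is the usual moral hazard bound, as in \cite{FL94}. The first inclusion shows that stationary Markov equilibria approach it at rate $1-\delta$, although types are permanent.

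\section{The Role of the Assumptions}

The counterexamples below have one strategic type and one commitment type. They allow Markov profiles to depend on the date. The first two lie within the model of \cite{DY}.

\begin{proposition}\label{prop:lottery}
There is a game satisfying Assumption \ref{ass:fs} with an equilibrium that has positive margin, uses no lotteries, and has a payoff outside the closure of the set of payoffs of Markov equilibria without lotteries. The same holds for the two-stage version of this game.
\end{proposition}

\begin{proposition}\label{prop:support}
There is a game violating Assumption \ref{ass:fs} in which, with public randomization and for every $\delta\ge10/11$, an equilibrium with positive margin has payoff $1/4$, while every Markov equilibrium has payoff $0$.
\end{proposition}

Section \ref{sec:ex1} shows that the intersection in \eqref{eq:main} cannot be replaced by $\mathcal{M}$. That example relies on a tie in the supervisor's payoffs. The next one survives perturbations.

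\begin{proposition}\label{prop:none}
There is a simultaneous-move game satisfying Assumption \ref{ass:fs} that has no Markov equilibrium, even with public randomization. This remains true after any sufficiently small change in the payoffs, the signal probabilities $p(s|a)$, the prior and the discount factor.
\end{proposition}
\noindent{\bf Proofs.} See the Appendix.
\medskip

In the last example, two histories must lead to the belief at which Player 2 is indifferent, and they require different continuation payoffs there. A similar obstruction is known in bargaining \cite{FLT}.

\section{Conclusion}

Under full-support monitoring and public randomization, the posterior can carry all the memory that the long-lived player's incentives require. Every equilibrium payoff is attained by a stationary Markov profile in which he optimizes exactly and his opponents lose arbitrarily little. If their best responses were uniformly strict, they lose nothing. We leave open whether, with an infinite horizon, strictness that is not uniform is enough for the exact conclusion, and whether lotteries become dispensable as $\delta\to1$.

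\appendix

\subsection{Proof of Lemma \ref{lem:public}.}

Fix the lotteries and the strategies of Player 2s. Given the type, the node and the current action, the expected stage payoff and the law of the next node do not depend on Player 1's private history. Each strategic type thus faces a discounted Markov decision problem whose states are the nodes. An optimal strategy in this problem almost surely uses only maximizers of the Bellman equation.

Let each type play, at each node, the conditional law of his original action given the type and the node. By induction on the date, the joint law of the type, the node and the current actions is unchanged. By Assumption \ref{ass:fs}, every node has positive probability under every type. The new strategy therefore uses only maximizers at every node, and so it is optimal from every node. \qed

\subsection{Proof of Lemma \ref{lem:min}.}

Identify a plan $y$ from $\mu$ with the probability $P_y(h\xi)=(1-\delta)\delta^{|h|}L(h)y(h\xi)$ on the countable set of pairs $h\xi$. We have
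\[
y(h\xi)\,v_\omega(y^{h\xi s})=\frac{1}{\delta^{|h|+1}\mu(\omega)L_\omega(h\xi s)}\sum_{h'\xi'}P_y(h'\xi')\,\mu^{\xi'}(\omega)\,g_\omega(\alpha_\omega^{\xi'},\beta^{\xi'}),
\]
where $h'$ ranges over the paths that begin with $h\xi s$, and the left side is read as zero if $y(h\xi)=0$. After multiplication by $y(h\xi)$, each incentive constraint is therefore a linear inequality in $P_y$ with bounded coefficients. The equations \eqref{eq:flow} and $\nu_y=\nu_\sigma$ are also linear with bounded coefficients. Thus the incentive compatible plans form a convex set, and those from $\mu_0$ with $\nu_y=\nu_\sigma$ form a closed subset $\mathcal{Y}$ of $\ell^1$. It contains $\sigma$.

For $y\in\mathcal{Y}$, the pairs with $|h|>T$ have mass $\delta^{T+1}$. For a finite set $F\subset\Xi$, the outcome drawn at date $k$ lies outside $F$ with probability at most $\nu_\sigma(\Xi\setminus F)/((1-\delta)\delta^k)$. Choosing first $T$ and then $F$ shows that $\mathcal{Y}$ is tight. Hence it is compact in $\ell^1$.

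Since $\sum_\xi y(h\xi)^2/y(h)\le y(h)$, we have $0\le\Phi\le1/(1-\delta)$. The function $(u,w)\mapsto u^2/w$ is nonnegative, convex and continuous on $\{0\le u\le w\}$. So $\Phi$ is convex and lower semicontinuous, and it attains its minimum on $\mathcal{Y}$.

Finally, take two distinct plans from the same belief, and a shortest $h$ at which some $y(h\xi)$ differs between them. The two plans share the same positive value of $y(h)$. The term of $\Phi$ indexed by $h\xi$ is then strictly convex along the segment that joins them. \qed

\subsection{Proof of Lemma \ref{lem:label}.}

We begin with two observations. First, put $c(h)=\delta^{|h|}L(h)y(h)$. If the continuation at a reached path $h$ is replaced by another plan $x$ from $\mu^h$, then the occupation measure and $\Phi$ change by
\begin{equation}\label{eq:splice}
c(h)\,(\nu_x-\nu_{y^h})\qquad\text{and}\qquad c(h)\,\big(\Phi(x)-\Phi(y^h)\big).
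\end{equation}

Second, suppose that the continuation payoffs after a reached node $h\xi$ change by amounts $D_\omega(s)$. Let $\lambda^s$ be the signature of $s$. For $a\in I_\omega(h\xi)$, the value $Q_\omega(a)$ changes by
\begin{equation}\label{eq:change}
\delta\sum_s\lambda^s_\omega(a)\,p^\xi_\omega(s)\,D_\omega(s).
\end{equation}
The actions outside $I_\omega(h\xi)$ were strictly worse. The incentive constraints at the node therefore survive if the changes are small and \eqref{eq:change} does not depend on $a$. The latter holds in two situations:
\begin{itemize}
\item[(S1)] $D$ vanishes except at silent signals.
\item[(S2)] $D$ vanishes except at signals that share one signature, and $\sum_sp^\xi_\omega(s)D_\omega(s)=0$ for every $\omega\in\Omega^n$.
\end{itemize}
In (S2), the expression \eqref{eq:change} is zero, so the payoffs at the node are unchanged as well.

\medskip
\noindent{\bf Claim.} \emph{Let $h_1,h_2$ be reached paths with $\mu^{h_1}=\mu^{h_2}$. Suppose that either (i) all signals in both paths are silent, or (ii) $h_i=h\xi s_if_i$ for $i=1,2$, where $s_1,s_2$ have the same signature at $h\xi$ and all signals in $f_1,f_2$ are silent. Then $y^{h_1}=y^{h_2}$.}
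\medskip

Write $x_i=y^{h_i}$. These are incentive compatible plans from the same belief. Suppose that $x_1\ne x_2$. We construct a plan in $\mathcal{Y}$ with a smaller value of $\Phi$. Let $\theta>0$ be small.

\emph{Case 1: neither path extends the other.} For $i=1,2$, replace $x_i$ by
\[
x_i+\frac{\theta}{c(h_i)}\,(x_{3-i}-x_i).
\]
These plans are incentive compatible by convexity. By \eqref{eq:splice} and strict convexity, the overall occupation measure is unchanged and $\Phi$ strictly decreases.

It remains to check the finitely many nodes that precede $h_1$ or $h_2$, where continuation payoffs change by $O(\theta)$. Under (i), all of them are covered by (S1). Under (ii), those after $h\xi$ are covered by (S1). At $h\xi$, only the signals $s_1,s_2$ are affected, and
\[
\delta^{|h|+1}L_\omega(h)\,y(h\xi)\sum_sp^\xi_\omega(s)D_\omega(s)
=\theta\sum_{i=1}^2\frac{L_\omega(h_i)}{L(h_i)}\big(v_\omega(x_{3-i})-v_\omega(x_i)\big).
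\]
The right side is zero, because $L_\omega(h_i)/L(h_i)=\mu^{h_i}(\omega)/\mu_0(\omega)$ does not depend on $i$. Thus (S2) applies at $h\xi$, and the earlier nodes see no change. The new plan belongs to $\mathcal{Y}$, which is a contradiction.

\emph{Case 2: one path extends the other, say $h_2$ extends $h_1$.} All signals between them are silent. Let $k=c(h_2)/c(h_1)$. Inside $x_1$, replace the continuation at $h_2$ by $(1-\theta)x_2+\theta x_1$, and call the resulting plan $x'$. It is incentive compatible by convexity and (S1). By \eqref{eq:splice}, applied within $x_1$,
\[
\nu_{x'}=\nu_{x_1}+k\theta(\nu_{x_1}-\nu_{x_2}),\qquad \Phi(x')<\Phi(x_1)+k\theta\big(\Phi(x_1)-\Phi(x_2)\big).
\]
The plan $x=(x'+k\theta x_2)/(1+k\theta)$ is then incentive compatible, with $\nu_x=\nu_{x_1}$ and $\Phi(x)<\Phi(x_1)$. By \eqref{eq:value}, it has the same payoff as $x_1$. Substituting it for $x_1$ at $h_1$ preserves all earlier constraints and lowers $\Phi$. This contradiction proves the Claim.

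We now prove the lemma by induction on the length of the common label. The empty label is covered by (i). Otherwise, write $h=h_0\xi sf$ and $h'=h_0'\xi s'f'$, where $s$ and $s'$ are the last signals that are not silent. The outcome $\xi$ and the signature are common to the two paths because they form the last letter of the label. Also $j(h_0)=j(h_0')$ and $\mu^{h_0}=\mu^\xi=\mu^{h_0'}$, so $y^{h_0}=y^{h_0'}$ by induction.

The continuation plan at a path determines all later optimal action sets and signatures. Hence $h''=h_0\xi s'f'$ is reached and has the same belief and the same continuation as $h'$. Along $h''$, the signal $s'$ has the signature of $s$, and the signals in $f'$ are silent. Part (ii) of the Claim gives $y^h=y^{h''}=y^{h'}$. \qed

\subsection{Proof of Lemma \ref{lem:code}.}

At a node $h\xi$ with label $j$, the perturbation multiplies type $\omega$'s probability of a signal with signature $\lambda$ by
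\[
1-\tau_j+\tau_j\langle U^{j,\xi}_\omega,\lambda_\omega\rangle.
\]
This factor is $1$ for a silent signal. Hence $L_\omega(h)$ is multiplied by a number $e_\omega(j(h))$, which is a product with one factor for each letter of the label. For commitment types, $e_\omega=1$. Therefore
\begin{equation}\label{eq:tilt}
\tilde\mu^h(\omega)\ \propto\ \mu^h(\omega)\,e_\omega(j(h)).
\end{equation}
With $\underline p=\min p(s|a,\beta)>0$, we have $1-2\tau\le e_\omega(j)\le\exp(2\tau/\underline p)$. This gives the uniform convergence. Equation \eqref{eq:tilt} also shows that, for paths with the same label, $\tilde\mu^h=\tilde\mu^{h'}$ if and only if $\mu^h=\mu^{h'}$.

It remains to separate different labels. Draw the countably many $U^{j,\xi}_\omega$ independently and uniformly from their simplices. Fix reached paths $h,h'$ with labels $j\ne j'$, where $|j|\ge|j'|$, and write $j$ as $j_0$ followed by the letter $(\xi,\lambda)$. The draws indexed by $(j_0,\xi)$ enter $e(j)$ only through its last factor. They enter $e(j')$ only if $j'$ is $j_0$ followed by a letter $(\xi,\lambda')$. If $j'$ is not of this form, let $\lambda'$ be the array of ones. In both cases $\lambda\ne\lambda'$.

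Choose $\omega\in\Omega^n$ with $\lambda_\omega\ne\lambda'_\omega$, and any other type $\omega'$. Condition on all draws except $U=U^{j_0,\xi}_\omega$. If $\tilde\mu^h=\tilde\mu^{h'}$, then the odds of $\omega$ against $\omega'$ agree, so
\[
1-\tau_{j_0}+\tau_{j_0}\langle U,\lambda_\omega\rangle=C\,\big(1-\tau_{j_0}+\tau_{j_0}\langle U,\lambda'_\omega\rangle\big)
\]
for a constant $C$ that does not depend on $U$. This equation is affine in $U$. If it held with positive probability, it would hold on the whole simplex. Taking $U=\alpha^\xi_\omega$, where both inner products equal $1$, would give $C=1$. Taking the vertices would then give $\lambda_\omega=\lambda'_\omega$, which is false.

Thus $\tilde\mu^h\ne\tilde\mu^{h'}$ almost surely. There are countably many pairs of paths, so some realization of the draws separates all pairs with different labels. We fix such a realization. \qed

\subsection{Completion of the Proof of Theorem \ref{thm:main}.}

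Clearly $\mathcal{E}\subset\bigcap_{\epsilon>0}\mathcal{E}(-\epsilon)$. For the converse we follow \cite{APS}. For a full-support belief $\mu$, let $\mathcal{K}(\mu)$ be the set of limits of payoffs of incentive compatible profiles $\sigma_k$ whose priors tend to $\mu$ and for which $\liminf_k m(\sigma_k)\ge0$. It suffices to show that $\mathcal{K}(\mu_0)\subset\mathcal{E}$.

Take $v\in\mathcal{K}(\mu)$ and such a sequence, in the form given by Lemma \ref{lem:public}. By Carath\'eodory's theorem, the payoff of $\sigma_k$ is a convex combination of its payoffs at $|\Omega^n|+1$ nodes of date $0$, with repetitions allowed. Pass to a subsequence along which the weights, the stage profiles and the continuation payoffs converge.

An action in the support of a limit is eventually in the support along the sequence. Each limiting stage profile therefore has nonnegative margin at $\mu$ and is optimal for each strategic type against the limiting continuation payoffs. Bayes' rule is continuous under Assumption \ref{ass:fs}, so each continuation payoff lies in $\mathcal{K}$ at the corresponding posterior. The limiting lottery over these stage profiles has value $v$.

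Repeating this decomposition after every history defines a profile. The sets $\mathcal{K}(\mu)$ are uniformly bounded, so the promised payoffs are the actual ones. By the one-shot deviation principle, the profile is an equilibrium with payoff $v$. \qed

\subsection{Proof of Theorem \ref{thm:patient}.}

Put $k=1/(2q-1)$, so that $k<3$, $qk>1$ and $\bar v=2-qk$. At a node, let $b_\pm\in[0,2]$ be the expected value of the bonus after the signal $\pm$, let $w_\pm$ be the continuation payoff, and put $R_\pm=(1-\delta)b_\pm+\delta w_\pm$. High effort yields $qR_++(1-q)R_--(1-\delta)$. It is optimal exactly when
\begin{equation}\label{eq:IC}
R_+-R_-\ge(1-\delta)k.
\end{equation}
In that case it yields at most $R_+-(1-\delta)qk$, with equality when \eqref{eq:IC} binds.

\emph{The bounds on $\mathcal{E}$.} Low effort guarantees $0$. Let $V$ be the supremum of the equilibrium payoffs over all full-support priors. At a node where $H$ has positive probability, the payoff is at most $(1-\delta)\bar v+\delta V$. At any other node no bonus is granted, and the payoff is at most $\delta V$. Hence $V\le\bar v$.

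\emph{The construction.} Let $\theta=2\sqrt{q(1-q)}<1$, $K=6\sqrt\kappa/(1-\theta)$ and $F(z)=\bar v-(1-\delta)K\sqrt z$. At odds $z\in z_0\kappa^{\mathbb{Z}}$, we deliver any promise in $[0,\max\{F(z),0\}]$. The promise $0$ is delivered by playing $(L,N)$ forever, which has margin $2$.

Suppose that $F(z)>0$, and consider a stage in which the strategic type plays $H$. The new odds are $z_+=z/\kappa$ and $z_-=\kappa z$, and
\[
\sqrt{z_+}\le q\sqrt{z_+}+(1-q)\sqrt{z_-}=\theta\sqrt z.
\]
The supervisor's gain from $B$ is $2(1-z_\pm)/(1+z_\pm)$, which is bounded away from zero on $z_0\kappa^{\mathbb{Z}}$. So $b_\pm=2$ if $z_\pm<1$, and $b_\pm=0$ otherwise. Set
\[
\bar R_\pm=(1-\delta)b_\pm+\delta\max\{F(z_\pm),0\},\qquad R_+=\bar R_+,\qquad R_-=\min\{\bar R_-,\ \bar R_+-(1-\delta)k\}.
\]
Then \eqref{eq:IC} holds. Since $b_+\ge b_-$, the implied promises are admissible provided that $\delta F(z_+)\ge(1-\delta)k$. For $z\le1$, this holds for all $\delta$ near $1$, because $F(z_+)\ge\bar v-(1-\delta)K$. For $z>1$, it holds for $\delta\ge1/2$, because
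\[
F(z_+)\ge F(z_+)-F(z)\ge(1-\delta)K(1-\theta)\ge6(1-\delta).
\]

The payoff from this stage and its promises is
\[
\min\big\{q\bar R_++(1-q)\bar R_--(1-\delta),\ \bar R_+-(1-\delta)qk\big\}\ \ge\ (1-\delta)\phi+\delta\big(\bar v-(1-\delta)K\theta\sqrt z\big),
\]
where $\phi=\bar v$ if $z<1/\kappa$ and $\phi=\bar v-2$ otherwise. It exceeds $F(z)$ by at least
\[
(1-\delta)\big(\phi-\bar v+K(1-\theta)\sqrt z\big)\ge0.
\]
Every promise in $[0,F(z)]$ is therefore delivered by a lottery between this stage and $(L,N)$ forever. The promises are bounded, so iteration gives an equilibrium with positive margin. By Theorem \ref{thm:main}, $[0,F(z_0)]\subset\mathcal{E}(0)=\mathcal{M}(0)\subset\mathcal{M}$. \qed

\subsection{Proof of Proposition \ref{prop:lottery}.}

Use the signals and the original supervisor of the consultant game, with $q=0.7$. Give the strategic type the payoffs $u^1(H,B)=1$, $u^1(H,N)=-1$ and $u^1(L,\cdot)=0$. The commitment type plays $H$ and has prior probability $0.1$. Let $\delta=0.2$.

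Prescribe $(H,B)$ everywhere, except that $(L,N)$ is played at date $1$ if the first signal was $-$. In that stage, the supervisor assigns probability at most $0.07/0.34<1/2$ to $H$. The margin is thus positive. Player 1 always plays a myopic best response, and at date $0$ the action $H$ also gives the better continuation. This is an equilibrium, with payoff $1-0.3\,\delta(1-\delta)=0.952$.

In a Markov equilibrium without lotteries, all continuation payoffs lie in $[0,1]$. The posterior equals the prior until the first date $t$ at which $L$ has positive probability, so this date is deterministic, and possibly infinite. Before it, play is $(H,B)$. At it, $L$ is optimal, so the continuation payoff lies in $[0,\delta]$. The cases $t=0$, $t=1$ and $t\ge2$ give payoffs in $[0,0.2]$, $[0.8,0.84]$ and $[0.96,1]$. None of these intervals contains $0.952$.

With two stages, divide payoffs by $1-\delta$. The same profile gives $1+0.7\delta$, while a Markov equilibrium without lotteries gives a number in $[0,\delta]\cup\{1,1+\delta\}$. \qed

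\subsection{Proof of Proposition \ref{prop:support}.}

Take the consultant game with its original payoffs and $q=0.7$. Add an action $L'$ that gives both players the same payoffs as $L$ and always produces a third signal, which $H$ and $L$ never produce. The commitment type plays $L'$.

Use the profile of Section \ref{sec:ex1} with payoff $1/4$. After the third signal, let the supervisor choose $N$ and let play move permanently to $(L,N)$. A deviation to $L'$ yields $0$. The supervisor is always certain of the current action, so this is an equilibrium with margin $2$.

In a Markov equilibrium, suppose that $H$ has positive probability at a node on the path. Both $+$ and $-$ then lead to the posterior concentrated on the strategic type, and hence to the same continuation play. As in Section \ref{sec:ex1}, $L$ is strictly better than $H$. So $H$ is never played on the path, no bonus is granted there, and the payoff is $0$. \qed

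\subsection{Proof of Proposition \ref{prop:none}.}

Player 1 has actions $L,H,C$, and the commitment type plays $C$. The laws of the public signal on $\{1,2,3,4\}$ are
\[
p(\cdot|L)=\tfrac1{24}(4,8,6,6),\qquad p(\cdot|H)=\tfrac1{24}(8,4,6,6),\qquad p(\cdot|C)=\tfrac1{24}(2,1,12,9).
\]
Player 2 chooses $b\in\{0,1\}$. She earns $1$ if $b=1_{\{a=C\}}$ and $0$ otherwise. The strategic type earns $b$ minus a cost, which is $0$ for $L$, $1/120$ for $H$ and $1$ for $C$. Let $\delta=1/10$, and let the prior odds of the commitment type be $8/5$.

Suppose that a Markov equilibrium exists. Let $W_t(z)$ be the continuation payoff at date $t$ and odds $z$, before the lottery and divided by $1-\delta$. If $\bar b$ is the expected current action of Player 2, then
\begin{equation}\label{eq:W}
\bar b\le W_t(z)\le\bar b+1/9.
\end{equation}
The strategic type never plays $C$, since the future gain is at most $1/9$. Hence $b=1$ when $z>1$ and $b=0$ when $z<1$. If he plays $H$ with probability $x$, the four signals lead to the odds
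\[
z_1=\frac{z}{2(1+x)},\qquad z_2=\frac{z}{4(2-x)},\qquad z_3=2z,\qquad z_4=\frac{3z}{2}.
\]
His gain from $H$ over $L$ is $\big(W_{t+1}(z_1)-W_{t+1}(z_2)-\tfrac12\big)/60$.

The odds $16/5$ and $12/5$ both occur at date $1$. Consider either of them and any lottery outcome. We have $z_2\le4/5$. If $z_1>1$, then \eqref{eq:W} forces $x=1$, which gives $z_1<1$. If $z_1<1$, then \eqref{eq:W} forces $x=0$, which gives $z_1>1$. So $z_1=1$. This means $x=3/5$ and $z_2=4/7$ in the first case, and $x=1/5$ and $z_2=1/3$ in the second. Player 1 is indifferent in both cases, so
\begin{equation}\label{eq:clash}
W_2(4/7)=W_2(1)-\tfrac12=W_2(1/3).
\end{equation}
From $4/7$, signal $3$ leads to odds above $1$, so $W_2(4/7)\ge\delta/4=1/40$. From $1/3$, every signal leads to odds at most $2/3$, so $W_2(1/3)\le\delta^2/(1-\delta)=1/90$. This contradicts \eqref{eq:clash}.

Now perturb the data slightly. Continuation payoffs stay uniformly bounded, so \eqref{eq:W} and the formula for the gain from $H$ hold up to uniformly small errors. The factors that update the odds also change uniformly little. The strategic type still never plays $C$. Player 2's threshold becomes a function $z^*(x)$ that is uniformly close to $1$.

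For $z\in[0.9,1.1]$, signals $1$ and $2$ both lead to odds below $0.6$. So $L$ is strictly optimal and $x=0$ there. Hence, at every node, $b=1$ above the single threshold $z^*(0)$ and $b=0$ below it. The preceding argument then forces $z_1=z^*(0)$ after both histories of date $1$. It gives \eqref{eq:clash} up to a small error, at odds close to $4/7$ and $1/3$. The gap between $1/40$ and $1/90$ again yields a contradiction. \qed

\end{document}
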